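# On Randomized Competitiveness of Dynamic Storage with Replication, Coding and Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online cost minimization for read-only data under pay-as-you-go charging. There are $n$ storable items with arbitrary storage cost rates, and a list of priced rules that create items from sets of other items. Requests and the durability requirement are monotone conditions on the stored set. We prove that there exists a randomized online algorithm with competitive ratio $\sqrt n\cdot 2^{O(\sqrt{\log n})}\log^4(2M)$ against an oblivious adversary, where $M$ is the number of intervals $[2^i,2^{i+1})$ that contain a price. The guarantee has an additive constant, which is zero if the system starts in a cheapest durable configuration.

For replication with asymmetric transfer prices, erasure coding with per-link prices, and recomputation in a dependency graph, the ratio is $n^{1/2+o(1)}$ regardless of the prices and rates. The exponent $1/2$ is optimal for the model, while deterministic algorithms can be forced to ratio $\Omega(n)$. The upper bound is an existence result and gives no bound on running time.

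## 1 Introduction

A cloud customer must repeatedly decide whether to keep paying for a piece of data or to delete it and obtain it again later. Zuo, Tang, Lee and Cai [15] studied this decision for copies of an object on servers with different storage cost rates. All transfers in their model have the same price, and one copy must exist at all times. They obtained a $\max\{2,\min\{\gamma,3\}\}$-competitive algorithm, where $\gamma$ is the ratio of the largest to the smallest rate.

With a single transfer price, the cost of restoring a copy does not depend on what else is stored. This property fails in many systems. Egress prices differ by more than an order of magnitude between cloud regions [10]. A coded fragment is rebuilt from several other fragments. A derived dataset is cheap to recompute only while all of its inputs are present. An item may then be worth keeping only in combination with others, even if it is never requested. In this paper, we ask what competitive ratio remains possible under arbitrary dependencies of this kind.

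**Related work.** Veeravalli [13] formulated the trade-off between storage and transfer costs in a network. For identical storage rates and undirected networks, Bar-Yehuda *et al.* [2] gave an $O(\log\delta)$-competitive algorithm, where $\delta$ is the normalized diameter. Kantor and Kutten [7] obtained the tight deterministic ratio $\Theta(\sqrt{\log n})$ on a line. Zuo, Tang and Lee [14] gave a $(1+\sqrt2/2)$-competitive randomized algorithm for uniform costs. Le Scouarnec *et al.* [9] studied the choice between storing and recomputing data. We are not aware of an earlier competitive analysis that covers general rules with several inputs.

Square-root ratios are known for non-clairvoyant problems with delay [1, 5, 12], which have no storage costs. Our layers in Section 4.3 iterate the greedy idea behind universal set cover [6]. Blum and Burch [3] and Mikkelsen [11] showed how randomization can replace a small amount of advice. Our Proposition 5 is a result of this type in which different parts of the advice have different switching prices. Its proof samples from a posterior distribution using exponential clocks [4], and we then apply the minimax theorem. Kesselheim *et al.* [8] develop the combination of minimax and posteriors as a general method for online algorithms.

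Our contributions are the following.

1. We prove that every storage system with $n$ items and $M$ price scales, as defined in Section 2, has a randomized algorithm with competitive ratio $\sqrt n\cdot2^{O(\sqrt{\log n})}\log^4(2M)$ against an oblivious adversary (Section 4). The ratio is independent of the storage rates and of the numbers of rules and requests.
2. We develop a method for following a hidden offline plan, drawn from a known distribution, that acts at many price scales. Each change in the plan is charged its own price times its description length, and the number of scales enters only through a logarithm (Proposition 5).
3. We give two short examples with randomized ratio $\Omega(\sqrt n)$ and deterministic ratio $\Omega(n)$, respectively (Section 3).

## 2 Problem Definition

A *storage system* has a set $V$ of $n\ge2$ items. Storing item $v$ costs $\mu(v)>0$ per time unit, and we write $\mu(A)=\sum_{v\in A}\mu(v)$. Deleting an item is free.

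There is a finite list of *rules* $(A,A',p)$ with $A,A'\subseteq V$ and $p>0$. Whenever all items of $A$ are stored, we may pay the price $p$ and create the items of $A'$. Such an application is called an *operation* and takes no time. Let $M$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain a price.

Let $D(A,A')$ be the least total price of obtaining all of $A'$ from $A$. It is nonincreasing in $A$ and nondecreasing in $A'$, and
$$D(A,A'\cup A'')\le D(A,A')+D(A\cup A',A'').\tag{1}$$

Some sets are designated *durable*. Every superset of a durable set is durable, and $D(A,V)<\infty$ for every durable $A$. The stored set must be durable at all times, starting from a given set $A_0$.

Requests arrive at times $0<t_1<\dots<t_m$. A *request* is a nonempty family of subsets of $V$ that is closed under taking supersets. After the operations at time $t_i$, the stored set must belong to the $i$-th family. A strategy makes finitely many changes up to time $t_m$ and pays for its operations and storage in this period.

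An online algorithm knows the system but not the future requests. It is *$c$-competitive* if its expected cost on every fixed request sequence is at most $c\cdot\mathrm{OPT}+c'$. Here $\mathrm{OPT}$ is the optimal offline cost, and $c'$ depends only on the system.

The model includes the following problems.

- **Replication.** The items are copies at $n$ servers, and each ordered pair of servers has its own transfer price. Durable sets are the nonempty sets, or the sets with a prescribed number of copies. A request may ask for one server, for any server in a given set, or for a quorum. Here $M\le n^2$. The problem of [15] is a special case.
- **Erasure coding.** The items are fragments and decoded copies at various sites. A rule builds an item from a sufficient set of items and pays one link price per input. Each price is within a factor $n$ of one of $n^2$ link prices. Thus $M=O(n^2\log n)$, although there may be exponentially many rules.
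- **Recomputation.** Each derived dataset has a rule that computes it from its inputs. Durable sets contain the raw data. Here $M\le n$.

Logarithms are to base $2$ unless written $\ln$.

## 3 Lower Bounds on Competitiveness

**Theorem 1.** *Let $n\ge5$.*

*(a) There is a replication system with two transfer prices in which every randomized algorithm has competitive ratio at least $\lfloor\sqrt{n-1}\rfloor/8$, even if each request asks for one server.*

*(b) There is a replication system with equal prices and equal rates in which every deterministic algorithm has competitive ratio at least $(n-1)/4$, if a request may ask for any server in a given set.*

*Proof.* In both systems, the durable sets are the nonempty sets.

(a) Let $k=\lfloor\sqrt{n-1}\rfloor$. There are $k^2$ ordinary servers with storage rate $1$ and outgoing transfer price $k$. The other servers are hubs, with rate $k^2$ and outgoing price $1$. The object starts at an ordinary server. Request $i$ arrives at time $i/k$ at an independent, uniformly random ordinary server.

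Suppose the algorithm spends less than $k/2$ in the open interval of length $1/k$ before a request. Then it makes no transfer from an ordinary server, and it cannot afford a hub copy throughout the interval. So no hub has a copy when the request arrives. Each ordinary server with a copy has cost at least $1/k$ in the interval, so there are fewer than $k^2/2$ of them. With probability at least $1/2$, the request therefore costs at least $k$. Hence the expected cost is at least $k/2$ per request, or $k^2/2$ per time unit.

An offline strategy keeps the initial copy. At the start of each time unit, it sends the object through a hub to the next $k$ requested servers. It pays at most $3k+1\le4k$ per time unit, which gives the bound $k/8$.

(b) All prices and rates are $1$. Time is divided into rounds of length $2$, with requests only in the second half of each round. At the start of a round, let $A$ consist of all servers except the initial one. The adversary asks for any server in $A$, removes from $A$ the servers that then hold copies, and repeats until $A$ is empty.

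Each of these $n-1$ servers either received a transfer in the round or stored a copy throughout its first half. So the algorithm pays at least $n-1$. An offline strategy keeps the initial copy and uses one server of the last nonempty $A$. It pays at most $4$ per round. ∎

## 4 The Online Algorithm and Its Analysis

**Theorem 2.** *Every storage system has a randomized online algorithm with competitive ratio*
$$\sqrt n\cdot2^{O(\sqrt{\log n})}\log^4(2M)$$
*against an oblivious adversary. The additive constant is zero if $A_0$ is a durable set of minimum rate.*

Let us first explain where the square root comes from. Suppose the offline strategy pays $c$ to create an unknown set from known inputs. We can greedily buy $\sqrt n$ sets of price at most $c$, each with as many new items as possible. Then at most $\sqrt n$ items of the unknown set are missing. They are described by $O(\sqrt n\log n)$ bits, and we may hope to learn them at cost $O(c)$ per bit.

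The difficulty is that the inputs are also unknown. They were created by earlier unknown decisions, at other price scales, and they may be too expensive to keep. Section 4.2 divides an offline strategy into nested tasks whose inputs can be kept. Section 4.3 gives each task a short description. Sections 4.4 and 4.5 follow these descriptions online.

### 4.1 Preliminaries

Let $O$ be a durable set of minimum rate. Our algorithm creates $O$ at time $0$ and never deletes it. This costs at most $D(A_0,O)+\mathrm{OPT}$, since every strategy pays at least $\mu(O)$ per time unit.

We may now regard the items of $O$ as always present and remove them from the system. The *reduced system* has at most $n$ items, starts from $\emptyset$, and has no durability requirement. Its optimum $\mathrm{OPT}'$ is at most $\mathrm{OPT}+D(O,A_0)$. We work with the reduced system from now on.

Set
$$q=\lceil\sqrt n\rceil,\qquad \Lambda=\lceil\log(3nM)\rceil,\qquad \rho=2\Lambda\cdot2^{\lceil\sqrt{\log n}\rceil}.$$
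Let $L$ be the least positive integer with $\rho^L\ge\sqrt n$. Then $\rho^L\le\rho\sqrt n$ and $L=O(\sqrt{\log n})$. It suffices to achieve expected cost $O(\Gamma\cdot\mathrm{OPT}')$, where
$$\Gamma=2^L\rho^2\Lambda^2\sqrt n\log n\le\sqrt n\cdot2^{O(\sqrt{\log n})}\log^4(2M).$$

An integer $j$ is a *level* if $p/\rho<\rho^j\le\rho np$ for some price $p$. We write $j^+$ for the next level above $j$. The *$j$-weight* of an operation of price $p$ is $\min\{p,\rho^j\}$ if $p\ge\rho^j/n$, and is zero otherwise.

**Proposition 1.** *There are at most $2^\Lambda$ levels. At the highest level, all operations have weight zero. At the lowest level $j$, all operations have weight $\rho^j$. If $j^+>j+1$, then every price is less than $\rho^j/n$ or at least $\rho^{j^+}$.*

*Proof.* The prices in one interval $[2^i,2^{i+1})$ give at most $3+\log_\rho(2n)\le3n$ levels. Each price $p$ gives a level with $\rho^j\in(p/\rho,p]$ and a level with $\rho^j\in(np,\rho np]$. This proves the first three claims.

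If $j+1$ is not a level, then each price satisfies $\rho^{j+1}>\rho np$ or $\rho^{j+1}\le p/\rho$. In the first case, $p<\rho^j/n$. In the second case, some level $j'>j$ has $\rho^{j'}\le p$. ∎

Until the end of Section 4.5, we assume that a bound $B>0$ with $\mathrm{OPT}'\le B$ is known. For each such request sequence, fix an offline strategy of cost at most $2B$ on an interval $[0,t^*)$ with $t^*>t_m$. Let $X(t)$ be its stored set. By slightly moving operations and postponing deletions, we may assume that:

- $X$ is right-continuous and piecewise constant, with $X(0)=\emptyset$;
- operations occur at distinct positive times and use items stored just before those times;
- $X(t_i)$ satisfies request $i$.

The *class* of time $t$ is the largest integer power of two not exceeding $\mu(X(t))$, or $0$ if $X(t)=\emptyset$. The rate of a set is within a factor $n$ of the rate of its most expensive item. So at most $3n^2$ classes are possible.

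### 4.2 Dividing an Offline Strategy into Tasks

For each level $j$, we partition $[0,t^*)$ into *pieces*. A piece $[a,a')$ comes with a time $z\le a$, and $X(z)$ is called its *snapshot*. We maintain the following property:
$$\text{the operations in }(z,a')\text{ have total }j\text{-weight less than }\rho^j.\tag{2}$$
At the highest level there is one piece, with $z=0$. A piece $[a,a')$ of level $j^+$ is refined into pieces of level $j$ in three steps.

**Phases.** Scan the operations in $(a,a')$. Cut the piece at an operation when the $j$-weight accumulated since the previous cut, including this operation, reaches $\rho^j$. The resulting half-open intervals are *phases*. If $z=a$, the first phase becomes a piece of level $j$ and *inherits* the snapshot. All other phases are *active*, including the first phase when $z<a$.

**Stages.** In an active phase, consider the minimum class seen since the start of the phase. A *stage* is a maximal interval on which this minimum has a constant value $R$, called the class of the stage. The first instant of the stage has class $R$, and all its instants have class at least $R$. Its *volume* is $R$ times its length. A stage is *long* if its volume is at least $\rho^j$, and *short* otherwise.

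**Tasks.** Each short stage is one piece, with its snapshot taken at its start. We split each maximal run of short stages in the phase into groups, closing a group as soon as its volume reaches $\rho^j$. Each group is a *short task* and has volume less than $2\rho^j$.

A long stage $[s,s+\ell)$ of class $R$ is cut at the times $s+2^{-\Lambda}\ell,\dots,s+\ell/4,s+\ell/2$. Each of the resulting $\Lambda+1$ pieces is a *long task*. The first has $z=s$. Each of the others has the form $[s+h,s+2h)$ and receives a time $z\in[s,s+h)$ of class $R$, to be chosen in Proposition 3. These choices do not affect the boundaries of any pieces.

Property (2) holds by construction. A task *owns* its pieces and all pieces that inherit their snapshots, directly or repeatedly. A piece without an owner has snapshot $X(0)=\emptyset$.

For a task $T$ of level $j=j(T)$, let $U_T$ be the union of its snapshots. The *source* of $T$ is the snapshot of the level-$j^+$ piece containing $T$. The *parent* of $T$ is the owner of that piece, if there is one. Thus the tasks containing a given time form a nested chain, in which each task's parent is the next task above it.

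**Proposition 2.** *For a task $T$ of level $j$, the set $U_T$ can be obtained from its source at price at most $2\rho^{j+1}$. Moreover, $\rho^{j(T)}\le2B$ for every task, and*
$$\sum_T\rho^{j(T)}=O(\Lambda B\log n).$$

*Proof.* Start from the source and replay the offline operations up to the end of the enclosing piece. Delete nothing, and skip operations that create nothing new. At most $n$ operations remain.

If $j^+=j+1$, then by (2) those of positive $j^+$-weight cost less than $\rho^{j+1}$ in total. Each of the others costs less than $\rho^{j+1}/n$. If $j^+>j+1$, then (2) and Proposition 1 show that each costs less than $\rho^j/n$. This proves the first claim. At levels with $\rho^j>2B$, the initial piece is never cut, so there are no tasks.

Call a stage *non-final* if it is not the last stage of its phase. Suppose a non-final stage of class $R$ overlaps a stage of class $R'$ at a higher level. Its whole phase lies in that higher stage, and the phase contains a time of class less than $R$. Hence $R>R'$. The non-final stages containing a time $t$ therefore have distinct classes, which sum to at most $2\mu(X(t))$. If $x'_j$ denotes the total volume of non-final stages at level $j$, then $\sum_jx'_j\le4B$.

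Let $x_j$ be the total $j$-weight of all operations. An operation of price $p$ has total weight $O(p\log n)$ over all levels, so $\sum_jx_j=O(B\log n)$.

Let $G_j$ be the number of active phases at level $j$ plus $x'_j/\rho^j$. Long stages and groups of volume at least $\rho^j$ together number at most $G_j$. Every other group ends a phase or precedes a long stage. So level $j$ has at most $(\Lambda+3)G_j$ tasks.

An active phase starts either at a cut or at the start of a level-$j^+$ piece with $z<a$. Each long stage gives $\Lambda$ such pieces. Consequently,
$$G_j\le(x_j+x'_j)/\rho^j+\Lambda G_{j^+}.$$
Since $\rho\ge2\Lambda$, we get $\sum_j\rho^jG_j\le2\sum_j(x_j+x'_j)=O(B\log n)$. ∎

For a long task of class $R$, an item $v$ is *eligible* if $\mu(v)\le R/q$. For a short task, all items are eligible. Let $F(t)$ be the union, over the long tasks $T$ containing $t$, of $U_T$ and the items eligible for $T$. Many long tasks may contain the same time, so we choose their snapshots to share their expensive items.

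**Proposition 3.** *The snapshots can be chosen so that $\int\mu(F(t))\,dt=O(\Lambda qB\log n)$.*

*Proof.* An item eligible for a long task containing $t$ has rate at most $\mu(X(t))/q$. All such items together contribute at most $2Bn/q$.

The *key* of a stored set of class $R>0$ is its set of items with rate greater than $R/q$. A key has rate less than $2R$ and fewer than $2q$ items. So each class has at most $N_0=(n+1)^{2q}$ keys. It remains to bound the cost of storing the keys of the chosen snapshots.

Let $I_{R,\kappa}$ be the set of times of class at least $R$ at which the most recent stored set of class exactly $R$ has key $\kappa$. Then
$$\sum_{R,\kappa}R\,|I_{R,\kappa}|\le2\int\mu(X(t))\,dt\le4B.\tag{3}$$
Draw independent thresholds $\theta_{R,\kappa}=\max\{1/(2N_0),\,\xi_{R,\kappa}/(2\Lambda)\}$, where each $\xi_{R,\kappa}$ is uniform on $[0,1]$. They satisfy
$$\mathbb E[1/\theta_{R,\kappa}]\le2\Lambda(1+\ln(2N_0))=O(\Lambda q\log n).$$

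For a piece $[s+h,s+2h)$ in a long stage of class $R$, let $\phi_\kappa$ be the fraction of $[s,s+h)$ lying in $I_{R,\kappa}$. These fractions sum to $1$. If some $\phi_\kappa\ge\theta_{R,\kappa}$, choose a snapshot of class $R$ in $[s,s+h)$ with key $\kappa$. One exists because time $s$ has class $R$. Otherwise take $z=s$ and call the piece *exceptional*. The keys with $\phi_\kappa\ge1/(2N_0)$ have total fraction at least $1/2$. So a piece is exceptional with probability at most $e^{-\Lambda}$.

The pieces that choose $\kappa$ by its threshold lie in intervals $[s,s+2h)$ in which $I_{R,\kappa}$ has density at least $\theta_{R,\kappa}/2$. A finite family of intervals has a subfamily with the same union that covers each point at most twice. So the union of these pieces has length at most $4|I_{R,\kappa}|/\theta_{R,\kappa}$. By (3), these keys contribute $O(\Lambda qB\log n)$ in expectation.

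At one level, the stages have total volume at most $2B$. First pieces and exceptional pieces therefore contribute $O(2^{-\Lambda}B)$ in expectation per level, and $O(B)$ over all levels. Some outcome of the thresholds gives the stated bound. ∎

### 4.3 Short Descriptions of Tasks

**Leases.** Let $T$ be a short task of level $j$ starting at time $a$, and put $\beta_j=\rho^j/q$. For this task, a *lease with multiplier $h$* keeps an item $v$ for time $h\beta_j/\mu(v)$, at cost $h\beta_j$.

For $v\in U_T$, let $e(v)$ be the end of the last piece of $T$ whose snapshot contains $v$. Suppose the stages of $T$ have classes $R_1>R_2>\cdots$ and lengths $\ell_1,\ell_2,\dots$. Since the classes decrease geometrically,
$$\sum_{v\in U_T}\mu(v)(e(v)-a)\le\sum_g2R_g(\ell_1+\dots+\ell_g)\le4\sum_gR_g\ell_g<8\rho^j.$$
Define $h_T(v)=\lceil\mu(v)(e(v)-a)/\beta_j\rceil$. Each of these multipliers is at most $8q$. At most $8q$ of them exceed $1$, and those sum to at most $16q$. For a long task, set $h_T(v)=1$.

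**Headers.** If $T$ has a short parent $P$, the *cutoff* of $T$ is the set of pairs $(v,h)$, with $1\le h\le8q$, such that
$$h\beta_{j(P)}/\mu(v)\ \ge\ (\text{end of }T)-(\text{start of }P).$$
Otherwise its cutoff contains all such pairs. A cutoff is determined by a threshold on $h/\mu(v)$, so there are at most $8qn+1$ possible cutoffs.

The *header* of $T$ consists of its cutoff, whether it is short or long, and its class if it is long. A header has $O(\log n)$ bits.

**Layers.** A task $T$ of level $j$ has a *layer* $Z_{T,i}\subseteq V$ at each *position* $i=j+L,\dots,j$. Layers are defined for parents before children. Put
$$b_{j,i}=2^{i-j+1}\rho^{i+1},$$
so that $b_{j,j}=2\rho^{j+1}$ and $b_{j,i}=2\rho\, b_{j,i-1}$.

For every integer $i$, we first define the inputs $S_{T,i}$ available to $T$ at position $i$. If $T$ has no parent, $S_{T,i}=\emptyset$. If its parent is $P$, then $S_{T,i}$ consists of $S_{P,i}$ and every item $v$ that appears in a layer of $P$ at a position at least $i$ with a multiplier $h$ such that $(v,h)$ is in the cutoff of $T$.

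For $i=j+L,\dots,j+1$, the layer $Z_{T,i}$ is the union of $\rho$ successive *picks*. Each pick is a largest set $A$ of eligible items, none picked earlier for $T$, such that
$$D(S_{T,i},A)\le2b_{j,i-1}.$$
Ties are broken by a fixed order. The items in these layers have multiplier $1$.

The last layer $Z_{T,j}$ consists of the items of $U_T$ that were not picked or have $h_T(v)>1$. They carry the multipliers $h_T(v)$. This layer, with its multipliers, is the *list* of $T$.

**Proposition 4.** *For a task $T$ of level $j$:*

1. *Every $v\in U_T$ appears in a layer of $T$ with multiplier $h_T(v)$.*
2. *$D(S_{T,i},Z_{T,i})\le b_{j,i}$ for $j\le i\le j+L$.*
3. *$|Z_{T,i}|\le q\rho^{i-j}$ for $i>j$, and $|Z_{T,j}|\le9q$.*

*Proof.* Claim 1 holds by definition. Claim 2 for $i>j$ follows from (1).

Let $v$ be in the source of $T$, and let $P$ be the parent. If $P$ is short, the multiplier $h_P(v)$ suffices to keep $v$ from the start of $P$ to the end of $T$. If $P$ is long, the cutoff contains all pairs. So $S_{T,j}$ contains the source, and Proposition 2 gives claim 2 for $i=j$.

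For claim 3, fix $i$ with $j<i\le j+L$. Starting from $S_{T,i}$, create the layers at position $i-1$ of the ancestors of $T$, from the highest ancestor down. When ancestor $P$ is reached, $S_{P,i-1}$ is available. Indeed, it lies in the union of $S_{P,i}\subseteq S_{T,i}$ and the layers already created. By claim 2, the total price is at most
$$\sum_{j'>j}b_{j',i-1}\le b_{j,i-1}.$$
Now $S_{T,i-1}$ is available, and hence $D(S_{T,i},Z_{T,i-1})\le2b_{j,i-1}$.

Consider the eligible items of $Z_{T,i-1}$ that were not picked at positions $i$ or higher. They formed a feasible choice for each of the $\rho$ picks at position $i$. Since the picks are disjoint, there are at most $|Z_{T,i}|/\rho$ such items.

Starting from $|Z_{T,j+L}|\le n\le q\rho^L$, we obtain the bound for $i>j$. We also see that at most $q$ eligible items of $U_T$ remain unpicked. The list additionally contains at most $8q$ items with multiplier above $1$ if $T$ is short, or at most $2q$ ineligible items if $T$ is long. ∎

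Consider the tasks containing a given time. Creating all their layers at position $i$, and leasing the layers of the short tasks, costs at most
$$\sum_{j=i-L}^{i}b_{j,i}+(L+17)\rho^i\ \le\ C_i:=2^{L+3}\rho^{i+1}.\tag{4}$$

**The plan.** We record the tasks in *registers*. Take the positions $i$ with $j\le i\le j+L$ for some level $j$ satisfying $\rho^j\le2B$, in decreasing order. If there are none, the offline strategy stores nothing and neither does our algorithm. Each position $i$ has two registers, both of price $C_i$:

- the first holds the header of the current task of level $i-L$;
- the second holds the list of the current task of level $i$.

A register is blank when there is no such task. It is written at the start and end of each such task, even if its content does not change. This sequence of writes is the *plan* of the request sequence.

The layers at position $i$ depend only on headers of levels at least $i-L$ and lists of levels at least $i$. Therefore, **the layers at position $i$ are determined by the registers at positions $i$ and higher**.

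Number the registers $1,\dots,K$ in the order above. Let register $k$ have price $c_k$ and alphabet $\Sigma_k$, and let $W_k$ be its number of writes. We have $\log K=O(\Lambda)$. A task of level $j$ causes two writes of $O(\log n)$ bits at price $C_{j+L}$, and two writes of $O(q\log n)$ bits at price $C_j$. By Proposition 2 and $\rho^L\le\rho\sqrt n$,
$$c_1+\sum_kc_kW_k\log(2K|\Sigma_k|)=O(\Gamma B).\tag{5}$$

### 4.4 Proposed Online Algorithm

We first assume that the request sequence is drawn from a known distribution with finite support. The following proposition does not use the storage model.

A random *scenario* is drawn from a finite set in which every scenario has positive probability. In each of $N$ steps, it writes to some of $K$ initially blank registers and shows a signal. An *observer* knows the distribution and sees only the signals. The observer may open and close *tickets*. A $k$-ticket has a label in $\Sigma_1\times\dots\times\Sigma_k$ and costs $c_k$ to open.

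**Proposition 5.** *Suppose $c_{k+1}\le c_k$ and $c_{k+2}\le c_k/2$ for all $k$. There is a randomized observer with the following properties.*

*(a) After each step, there are a scenario $\omega$ consistent with the signals so far and one designated open $k$-ticket for each $k$. Its label is the current content of registers $1,\dots,k$ in $\omega$. It was opened no earlier than the last write of $\omega$ to these registers. All tickets opened in this step are designated.*

*(b) The expected cost of opening tickets is*
$$O\Big(c_1+\sum_kc_k\,\mathbb E[W_k]\log(2K|\Sigma_k|)\Big).$$

*(c) Conditional on the signals so far, the expected number of open $k$-tickets with label $\sigma$ is at most an absolute constant times the probability that registers $1,\dots,k$ currently contain $\sigma$.*

The main idea is to sample the registers one after another from the posterior distribution, while keeping the tickets of choices that were nearly sampled. Small fluctuations of the posterior then cause few new purchases. The proof is in Appendix A.

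Fix $\eta>0$ with $\eta\mu(V)\le c_K$. Our steps are the request times and the positive multiples of $\eta$. The signal is the current time and the request, if any. A scenario is a request sequence with its plan. A write between two steps is counted at the later step. We take $N$ large enough to include all requests of all scenarios.

**Algorithm 1.** At each step:

1. Run the observer of Proposition 5.
2. For each position $i$, from high to low, for which a ticket of the second register has just been opened:
   - Compute the layers at positions $i$ and higher from the label.
   - Create each layer $Z_{T,i}$ from $S_{T,i}$, in decreasing order of $j(T)$.
   - If $T$ is short, start a lease on each item of $Z_{T,i}$ with its multiplier.
   - Let the ticket *rent* each item that is in a long task's layer at position $i$ and in no long task's layer at a higher position.
3. Delete every item that has no running lease and is not rented by an open ticket.

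### 4.5 Competitive Analysis

**Proposition 6.** *Algorithm 1 is well defined and serves every request. Its expected cost over the first $N$ steps is $O(\Gamma B)$, with a constant independent of $N$.*

*Proof.* Consider a step at time $t$, and let $\omega$ be the scenario of Proposition 5(a). We prove the following claim by induction on steps and, within a step, on decreasing positions:

> Once position $i$ has been handled, each item in the layer $Z_{T,i}$ of a current task $T$ of $\omega$ is stored, provided that $T$ is long or that the item's lease would last beyond $t$ if started at the beginning of $T$.

Suppose a ticket for position $i$ is opened now. Each item of $S_{T,i}$ lies in a layer of an ancestor of $T$. If this layer is at a higher position, the item is stored by the induction hypothesis and the definition of cutoffs. If it is at position $i$, it has just been created. So the operations can be performed, at the cost given in (4).

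In all cases, the designated ticket for position $i$ was opened at or after the start of $T$, because the header of $T$ is part of its label. The label determines the layers, so $Z_{T,i}$ was created at that opening. If $T$ is short, the required leases are still running. If $T$ is long, each of its items is rented by the designated ticket of the highest position at which it occurs in a long task. This proves the claim.

If a request arrives at $t$, take the lowest-level piece of $\omega$ containing $t$. By (2) and Proposition 1, no operation occurs in $(z,t]$. So $X(t)\subseteq X(z)$. If this snapshot is nonempty, apply Proposition 4(1) and the claim to the owner of the piece. They show that all of $X(z)$ is stored and survives the deletions. Since $\omega$ has the same request at time $t$, the request is served.

An opening at position $i$ costs at most $C_i$ for operations and leases. Keeping expired items until the next step adds at most $\eta\mu(V)$. So does paying the ticket's rent until the next multiple of $\eta$. By (5) and Proposition 5(b), these costs total $O(\Gamma B)$ in expectation.

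The remaining rent is charged to the tickets open at multiples of $\eta$. For the register contents of any one plan at time $t$, the sets rented at different positions are disjoint subsets of $F(t)$. Proposition 5(c) therefore bounds the expected remaining rent by a constant times
$$\mathbb E\sum_{g\ge1}\eta\,\mu(F(g\eta))\le\mathbb E\int\mu(F(t))\,dt+\eta\mu(V)\sum_k\mathbb E[W_k].$$
This is $O(\Gamma B)$ by Proposition 3 and (5). ∎

*Proof of Theorem 2.* We first remove the known distribution. A *step algorithm* assigns to each finite history of signals the set to be stored until the next step. It pays $D(A,A')$ to change from $A$ to $A'$.

Fix a finite set $\Omega$ of request sequences with $\mathrm{OPT}'\le B$, and a sufficiently large $N$. Step algorithms have finitely many behaviors on the first $N$ steps of these sequences. By Proposition 6, for each full-support distribution on $\Omega$, some deterministic step algorithm serves all of $\Omega$ at average cost $O(\Gamma B)$. By continuity, this holds for every distribution on $\Omega$. The minimax theorem for finite games gives a mixture of such algorithms with expected cost $O(\Gamma B)$ on each member of $\Omega$.

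The space of all step algorithms is a product of finite sets and is compact. Its Radon probability measures form a weak-* compact set. For one sequence and one $N$, feasibility and cost depend on finitely many coordinates. So the measures that serve this sequence almost surely and meet the cost bound form a closed set. We have shown that any finitely many of these closed sets intersect. Hence all of them intersect.

This gives a randomized online algorithm $\mathcal A_B$ that serves every sequence with $\mathrm{OPT}'\le B$. Letting $N\to\infty$, its expected cost is $O(\Gamma B)$ even when the time after the last request is included.

Finally, we remove the known bound $B$. While the requests seen so far have optimum zero, store nothing. Otherwise, let $2^g$ be their optimum rounded up to a power of two, and follow $\mathcal A_{2^g}$, simulated from time $0$. When $g$ increases, create the current set of the new algorithm. This costs at most what that algorithm has paid so far.

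The times at which $g$ changes depend only on the requests. The total expected cost is therefore $O(\Gamma)\sum_g2^g=O(\Gamma\cdot\mathrm{OPT}')$, where the sum is over the values used. Together with Section 4.1, this proves the theorem. If $A_0$ has minimum rate, we take $O=A_0$ and both additive terms vanish. ∎

## 5 Concluding Remarks

Theorems 1 and 2 show that the worst-case randomized competitive ratio is $n^{1/2+o(1)}$ for storage systems with $\log M=n^{o(1)}$. The upper bound applies to the three problems of Section 2 under any prices and storage rates.

Several questions remain open. The factor $2^{O(\sqrt{\log n})}$ comes from the nested layers, and we do not know whether it can be made polylogarithmic or whether the dependence on $M$ can be removed. Our proof uses minimax and compactness, so efficient algorithms will need further ideas. The model also excludes updates to the data and capacity limits.

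## References

[1] Y. Azar, A. Ganesh, R. Ge and D. Panigrahi. Online service with delay. STOC 2017.

[2] R. Bar-Yehuda, E. Kantor, S. Kutten and D. Rawitz. Growing half-balls: Minimizing storage and communication costs in CDNs. ICALP 2012.

[3] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning* 39, 2000.

[4] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.

[5] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo and S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. APPROX/RANDOM 2024.

[6] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC 2005.

[7] E. Kantor and S. Kutten. Optimal competitiveness for symmetric rectilinear Steiner arborescence and related problems. arXiv:1307.3080.

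[8] T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

[9] N. Le Scouarnec, C. Neumann and G. Straub. Cache policies for cloud-based systems: To keep or not to keep. arXiv:1312.0499.

[10] S. Liu *et al.* SkyStore: Cost-optimized object storage across regions and clouds. arXiv:2502.20818.

[11] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. arXiv:1511.05886.

[12] N. Touitou. Frameworks for nonclairvoyant network design with deadlines or delay. ICALP 2023.

[13] B. Veeravalli. Network caching strategies for a shared data distribution for a predefined service demand sequence. *IEEE Transactions on Knowledge and Data Engineering* 15, 2003.

[14] T. Zuo, X. Tang and B. S. Lee. A randomized caching algorithm for distributed data access. INFOCOM 2024.

[15] T. Zuo, X. Tang, B. S. Lee and J. Cai. On competitiveness of dynamic replication for distributed data access. arXiv:2510.24098.

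## Appendix A: Proof of Proposition 5

In this appendix, $t\in\{0,\dots,N\}$ is a step number, $\mathcal H_t$ is the history of signals, and $H$ denotes entropy in natural units. Put
$$\varepsilon=\frac1{2K},\qquad a_k=1+\mathbb E[W_k]\log(2K|\Sigma_k|).$$

### A.1 Encoding the Writes

Exact write times may have large entropy, so we record writes only at certain steps. We define random variables $Y_1,\dots,Y_K$ in order, writing $Y_{<k}=(Y_1,\dots,Y_{k-1})$.

Step $t\ge1$ is a *tick* of register $k$ if
$$\Pr[\text{register }k\text{ was written after its previous tick and by step }t\mid Y_{<k},\mathcal H_t]>\varepsilon.$$
For the first tick, we count writes from the beginning. A tick *records* a write if such a write has actually occurred. Let $Y_k$ list the ordinal numbers of the recording ticks, each with the content of the register at that tick.

Register $k$ is *stale* at step $t$ if it has a write that has not yet been recorded. By the definition of ticks,
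$$\Pr[\text{register }k\text{ is stale at }t\mid Y_{<k},\mathcal H_t]\le\varepsilon.\tag{6}$$
Each tick records a write with conditional probability greater than $\varepsilon$. So the expected number of ticks is at most $\mathbb E[W_k]/\varepsilon$.

Assign to a list with tick numbers $g_1<\dots<g_r$, where $g_0=0$, the probability
$$\frac12\prod_{i=1}^r\frac{\varepsilon(1-\varepsilon)^{g_i-g_{i-1}-1}}{2|\Sigma_k|}.$$
These probabilities sum to $1$. Entropy is at most cross-entropy, and $-\ln(1-\varepsilon)\le2\varepsilon$. Hence
$$H(Y_k)\le\ln2+\mathbb E[W_k]\big(\ln(2|\Sigma_k|/\varepsilon)+2\big)=O(a_k).\tag{7}$$

### A.2 Weights

The possible prefixes of $(Y_1,\dots,Y_K)$ form a finite tree. For a node $y$ of depth $k$, define
$$\pi_t(y)=\Pr[Y_{\le k}=y\mid\mathcal H_t],$$
$$f_t(y)=\Pr[\text{one of registers }1,\dots,k\text{ is stale at }t\mid Y_{\le k}=y,\mathcal H_t],$$
$$u_t(y)=\max\{0,\tfrac12+k\varepsilon-f_t(y)\},\qquad w_t(y)=\pi_t(y)\,u_t(y)^2.$$
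We set $f_t(y)=0$ if $\pi_t(y)=0$. The root has weight $1/4$.

By (6), the posterior average of $f_t$ over the children of $y$ is at most $f_t(y)+\varepsilon$. Jensen's inequality gives, for every internal node,
$$\sum_{x\text{ child of }y}w_t(x)\ge w_t(y).\tag{8}$$
Also $u_t(y)\le1-f_t(y)$, so
$$w_t(y)\le\Pr[Y_{\le k}=y\text{ and none of registers }1,\dots,k\text{ is stale at }t\mid\mathcal H_t].\tag{9}$$

For a precision $\delta\in(0,1]$, define *lazy weights* by $\tilde w_0=w_0$ and the following rule. If $w_t(y)$ lies outside $[e^{-\delta}\tilde w_{t-1}(y),e^\delta\tilde w_{t-1}(y)]$, we *reset* $\tilde w_t(y)=w_t(y)$. Otherwise the lazy weight is unchanged. Let $\Delta_t(y)=\tilde w_{t-1}(y)+\tilde w_t(y)$ at a reset, and $\Delta_t(y)=0$ otherwise.

We claim that for each depth $l$,
$$\mathbb E\sum_t\sum_{y\text{ of depth }l}\Delta_t(y)=O\big(\delta^{-2}(a_1+\dots+a_l)\big).\tag{10}$$

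Fix $y$. Let $\tau_0=0$, and for $1\le i\le N$ let $\tau_i$ be its $i$-th reset step, or $N$ if there is none. These are stopping times. Use unprimed values at $\tau_{i-1}$ and primed values at $\tau_i$. At a reset, $w$ and $w'$ differ by a factor of at least $e^\delta$, so
$$\frac{\delta^2}{32}(w+w')\le(\sqrt{w'}-\sqrt w)^2\le2(\sqrt{\pi'}-\sqrt\pi)^2+2\pi'(f'-f)^2.\tag{11}$$

For the first term, use $(\sqrt{\pi'}-\sqrt\pi)^2\le\pi'\ln(\pi'/\pi)-\pi'+\pi$. Since $\pi_t(y)$ is a martingale, the expected sum telescopes to at most $\pi_0(y)\ln(1/\pi_0(y))$. Summing over $y$ gives $H(Y_{\le l})$.

For the second term, let $\mathbb E_y$ denote expectation conditional on $Y_{\le l}=y$. Then
$$\mathbb E\sum_i\pi'(f'-f)^2=\pi_0(y)\,\mathbb E_y\sum_i(f'-f)^2\le\pi_0(y)\Big(1+2\,\mathbb E_y\sum_if\,(f-f')\Big).$$
Let $\chi_t$ indicate that one of the first $l$ registers is stale. Since $f_t(y)=\mathbb E_y[\chi_t\mid\mathcal H_t]$,
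$$\mathbb E_y[f\,(f-f')]=\mathbb E_y[f\,(\chi_{\tau_{i-1}}-\chi_{\tau_i})].$$
The sum of these terms is at most the expected number of decreases of $\chi$. Each decrease is preceded by its own increase, and each increase requires a write. Summing over $y$, the second term totals at most $1+2\sum_{l'\le l}\mathbb E[W_{l'}]$. Together with (7) and (11), this proves (10).

### A.3 The Observer

Give every non-root node $x$ an independent exponential variable $\xi_x$ of rate $1$, drawn once. At step $t$, descend from the root, always choosing the child that minimizes $\xi_x/w_t(x)$. By (8), this reaches a leaf of positive weight. Call it the *sampled leaf*.

For each $k$, we define a set $\mathcal C_k(t)$ of *candidates* of depth $k$. In this definition, nodes of depth $l\le k$ use lazy weights with precision
$$\delta_l=(k-l+1)^{-2}.$$
Note that $\sum_l\delta_l<2$. A node $x$ of depth $l$ *passes* at step $t$ if $\tilde w_t(x)>0$ and
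$$\xi_x/\tilde w_t(x)\le e^{2\delta_l}\,\xi_{x'}/\tilde w_t(x')\quad\text{for every sibling }x'.$$
A node of depth $k$ is a candidate if all its nonempty prefixes pass. The depth-$k$ prefix of the sampled leaf is always a candidate.

Each ticket belongs to a node. At each step, the observer first closes the ticket of a depth-$k$ node $y$ if $y\notin\mathcal C_k(t)$, or if $y$ records a write to one of registers $1,\dots,k$ at this step. The latter event is determined by $y$ and $\mathcal H_t$. It then opens a ticket for every prefix of the sampled leaf that has none. The label consists of the most recently recorded contents, with a blank for a register that has no record yet.

**Property (a).** By (9), some scenario consistent with $\mathcal H_t$ has the sampled leaf as its encoding and has no stale register. Its current contents are the recorded ones. Each of its writes has been recorded at the same or a later step, at which older tickets were closed. This proves (a).

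**Property (c).** Fix the signals and $k$. Let $x$ be a child of a node $y$ with $w_t(y)>0$. Let $\delta$ be the precision at the depth of $x$, and let $S$ be the total lazy weight of the children of $y$. By (8), $S\ge e^{-\delta}w_t(y)$. With $r=e^{2\delta}\tilde w_t(x)$,
$$\Pr[x\text{ passes}]=\frac r{r+S-\tilde w_t(x)}\le\frac rS\le e^{4\delta}\frac{w_t(x)}{w_t(y)}.\tag{12}$$
Tests at different depths are independent, and a node of weight zero never passes. So for every node $y$ of depth at most $k$,
$$\Pr[\text{all nonempty prefixes of }y\text{ pass}]\le4e^8w_t(y).\tag{13}$$
Only candidates have open tickets. Summing (13) over the nodes with recorded contents $\sigma$ and applying (9) proves (c).

### A.4 The Cost of Opening Tickets

Charge each opening for a node $y$ of depth $k$ to the latest of the following events:

- $y$ belongs to $\mathcal C_k(0)$;
- $y$ enters $\mathcal C_k$;
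- $y$ records a write while in $\mathcal C_k$.

No event is charged twice. By (13) and $w_t\le\pi_t$, events of the first and third kinds number $O(1+\sum_{l\le k}\mathbb E[W_l])$ in expectation.

If a node enters $\mathcal C_k$ at step $t$, then one of its prefixes *newly passes*: it passes at $t$ but not at $t-1$. Fix the signals and a node $y$ with $w_t(y)>0$. We count its newly passing children, using the notation of (12). Children reset at step $t$ contribute at most $e^{2\delta}\sum_{x\text{ reset}}\tilde w_t(x)/S$ in expectation.

Now consider a child $x$ of positive lazy weight that is not reset. The variable $\zeta=\xi_x/r$ is exponential with rate $r$. If $x$ newly passes, then every sibling $x''$ has $\xi_{x''}\ge\zeta\tilde w_t(x'')$, and some reset sibling $x'$ has $\xi_{x'}<\zeta\tilde w_{t-1}(x')$. For a fixed $x'$, this has probability at most
$$\int_0^\infty re^{-rs}\cdot s\,\tilde w_{t-1}(x')\cdot e^{-s(S-\tilde w_t(x))}\,ds\le\frac{r\,\tilde w_{t-1}(x')}{S^2}.$$
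Sum over $x$ and $x'$, and add the reset children. The expected number of newly passing children of $y$ is at most
$$\frac{e^{2\delta}}S\sum_{x\text{ child of }y}\Delta_t(x).$$

By (13), all prefixes of $y$ pass with probability $O(w_t(y))=O(S)$. By the bound $r/S$ in (12), the expected number of passing continuations from a child down to depth $k$ is at most $\prod_le^{2\delta_l}\le e^4$. These three factors use disjoint sets of exponential variables. Hence the expected number of entries into $\mathcal C_k$ at step $t$ is
$$O\Big(\sum_{l\le k}\ \sum_{x\text{ of depth }l}\Delta_t(x)\Big).$$

Sum over $t$, average over the signals, and apply (10) with precision $\delta_l$. The expected number of $k$-tickets opened is
$$O\Big(\sum_{l\le k}(k-l+1)^4(a_1+\dots+a_l)\Big)=O\Big(\sum_{l\le k}(k-l+1)^5a_l\Big).$$
Since $c_k\le2^{-\lfloor(k-l)/2\rfloor}c_l$ for $l\le k$, the total expected opening cost is $O(\sum_lc_la_l)$. Finally, $\sum_lc_l\le4c_1$, which gives (b). ∎
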